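\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}

\title{Convergence of Graph Spectral Series\\ by Counting Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph spectral series is the path obtained by interpolating the ordered Fourier coefficients of a graph signal. Ji et al.\ proved that the absolute spectral series of a signal sampled from a graphon converges almost surely, uniformly on every interval $[0,t]$ with $t<1$. We give a short, self-contained proof of this theorem under the same hypotheses, including the extension to square-integrable signals. Closed walks tell how many graph frequencies lie below a threshold, and open walks tell how much signal energy lies there. One fourth-moment estimate shows that both walk counts converge. The cut norm, step graphons and eigenvector convergence are not needed. We also give direct proofs of the accompanying recoverability and linear approximation theorems for signatures.
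\end{abstract}

\begin{IEEEkeywords}
Graph signal processing, graph spectral series, graphon, method of moments, signature
\end{IEEEkeywords}

\section{Introduction}

Graph signal processing (GSP) studies data on a network by expanding them in the eigenvectors of a matrix that describes the network \cite{Shu13}. This expansion is the \emph{graph Fourier transform (GFT)}. Adding a single node can alter all of its coefficients, so it is natural to ask what remains stable as the network grows. For dense networks, graphons provide the usual setting for this question \cite{LS06,Lov12,RCR21}.

Ji et al.\ \cite{Ji26} join the ordered GFT coefficients into a path, the \emph{graph spectral series}, and describe a signal by the signature of that path. Their most substantial result, \cite[Theorem~4]{Ji26}, states that the absolute spectral series converges almost surely along graphs sampled from a graphon. This theorem is our main subject.

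The existing approach to limits of GFT coefficients compares eigenvectors. The proof in \cite{Ji26} sorts the nodes and embeds the graph and the signal as step functions. It proves convergence in cut norm, passes to the operator norm, and then invokes the eigenfunction convergence of \cite{RCR21}. The more general GFT limit theorem in \cite{GJK22} also starts from cut-norm convergence, and builds on the convergence of eigenspaces \cite{Sze11}. For sampled kernel matrices, eigenvalues and spectral projections are treated in \cite{KG00,Kol98}.

Our key observation is that the absolute spectral series does not require any such comparison. It depends only on the \emph{energy} at each frequency. The moments of the energy distribution count signal-weighted walks, and the power sums of the frequencies count closed walks. Both counts are averages of bounded random variables, most of which are independent.

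The ingredients have precedents. Almost sure convergence of subgraph densities is due to Lov\'asz and Szegedy \cite[Corollary~2.6]{LS06}, and signal-weighted densities are studied in \cite{HJ25}. We prove the case we need by Cantelli's classical fourth-moment argument. Reading eigenvalue limits from cycle densities is a known technique \cite{BCLSV12,Lov12}. The closest idea in GSP is that of Roddenberry et al.\ \cite[Theorem~1]{RGBS22}, who use moments to prove weak convergence of the energy distribution for graphs of bounded degree. Here we combine the two moment sequences to isolate individual coefficients.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:sig} states the results on signatures, Section~\ref{sec:conv} states the convergence theorem, and Section~\ref{sec:con} concludes. The proofs are in the appendices. The proof of the convergence theorem in Appendix~\ref{app:conv} can be read without Appendix~\ref{app:sig}.

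Our \emph{main contributions} are the following:
\begin{itemize}
\item We prove \cite[Theorem~4]{Ji26} at full strength by counting walks. Apart from elementary facts, the proof uses only the spectral theorem, the Weierstrass approximation theorem and, for unbounded signals, the strong law for i.i.d.\ variables.
\item We write a spectral series as one continuous function of its data. This replaces the case analysis and the equicontinuity argument of \cite{Ji26}.
\item We prove \cite[Theorems~1 and~2]{Ji26}, the main results on signatures in that paper, without quoting any theorem of signature theory. The ``finitely many'' GFTs of \cite[Theorem~1(b)]{Ji26} turn out to be at most two.
\end{itemize}

\paragraph*{Scope of the work} The framework and the theorems are those of \cite{Ji26}, apart from the sharper count just mentioned. The simplification we claim concerns the convergence theorem. For the signature theorems, we run the standard arguments \cite{FV10,LLN13,CK26} directly on the space of signals. We do not revisit \cite[Theorem~3]{Ji26}, a subsequential result that follows from the Arzel\`a--Ascoli theorem.

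\section{Preliminaries}\label{sec:pre}

\subsection{Graph Fourier coefficients}

Let $G$ be a graph on $n\geq2$ nodes, with a real symmetric \emph{shift operator}. Let $\bU=(\mathbf u_1,\dots,\mathbf u_n)$ be an orthonormal eigenbasis of this operator, listed by nondecreasing eigenvalue. The GFT of $\bx\in\R^n$ is $\widehat\bx=\bU^\top\bx$, so that $\widehat\bx(i)=\langle\mathbf u_i,\bx\rangle$. We write $\one$ for the all-ones vector.

\subsection{Signature of a path}

Write $V(f)$ for the total variation of $f$, and $BV([0,t])$ for the continuous functions on $[0,t]$ with $V(f)<\infty$. Let $\bff$ be a finite tuple of such functions $f_j$. For a multi-index $J$ extended by one index $j$, define Riemann--Stieltjes integrals recursively by
\begin{equation*}
S^\emptyset_\bff(y)=1,\qquad S^{(J,j)}_\bff(y)=\int_0^yS^J_\bff\ud f_j .
\end{equation*}
Each $S^J_\bff$ again belongs to $BV([0,t])$. The \emph{signature} of $\bff$ on $[0,t]$ is the family $(S^J_\bff(t))_J$.

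\section{Graph spectral series and their signatures}\label{sec:sig}

\subsection{The series and a closed formula}

Let $\mathcal P_n$ be a partition of $[0,1]$ into intervals $I_{i,n}=[e_{i,n},e_{i+1,n}]$, where $0=e_{1,n}<\dots<e_{n,n}=1$. An \emph{interpolation} $p$ assigns to an interval $[a,b]$ and values $w_1,w_2$ a function $p([a,b];w_1,w_2)$ that equals $w_1$ at $a$ and $w_2$ at $b$. For $\mathbf w\in\R^n$, let $p(\mathcal P_n;\mathbf w)$ be the function equal to $p(I_{i,n};w_i,w_{i+1})$ on each $I_{i,n}$. The \emph{signed} and \emph{absolute spectral series} of $\bx$ are $p(\mathcal P_n;\widehat\bx)$ and $p(\mathcal P_n;|\widehat\bx|)$, respectively.

Following \cite{Ji26}, we call the interpolation
\begin{itemize}
\item \emph{regular} if $p([a,b];w_1,w_2)$ is Lipschitz with constant $g(|w_1-w_2|)/(b-a)$, for one fixed increasing function $g$;
\item \emph{consistent} if $p([a,b];w_1,w_2)(y)=\phi(w_1,w_2,\frac{y-a}{b-a})$ for one fixed continuous $\phi:\R^2\times[0,1]\to\R$;
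\item \emph{strongly consistent} if, moreover, $\phi$ is continuously differentiable.
\end{itemize}

Suppose $p$ is consistent, and put $\kappa(u)=\min(1,\max(0,u))$. For values $\mathbf w\in\R^N$ and knots $\mathbf b=(b_1<\dots<b_N)$, define
\begin{multline}\label{eq:F}
F(\mathbf w,\mathbf b,y)=w_1\\
+\sum_{i=1}^{N-1}\Big[\phi\Big(w_i,w_{i+1},\kappa\Big(\frac{y-b_i}{b_{i+1}-b_i}\Big)\Big)-w_i\Big].
\end{multline}
If $y\in[b_l,b_{l+1}]$, the terms with $i<l$ equal $w_{i+1}-w_i$, and those with $i>l$ vanish. Hence, on $[b_1,b_N]$, the function $F(\mathbf w,\mathbf b,\cdot)$ is the piecewise interpolant of $\mathbf w$ at the knots $\mathbf b$. Since $F$ is jointly continuous, it is uniformly continuous on compact sets. Therefore,
\begin{multline}\label{eq:U}
(\mathbf w_r,\mathbf b_r)\to(\mathbf w,\mathbf b)\quad\Longrightarrow\\
F(\mathbf w_r,\mathbf b_r,\cdot)\to F(\mathbf w,\mathbf b,\cdot)\text{ uniformly on }[0,1],
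\end{multline}
provided the limiting knots $\mathbf b$ are strictly increasing.

\subsection{Recovering and approximating from the signature}

Fix $\mathcal P_n$ and $p$. For signals $\bX=(\bx_1,\dots,\bx_d)\in\R^{n\times d}$, let $f_1,\dots,f_d$ be their signed spectral series, assumed to lie in $BV([0,1])$, and let $f_{d+1}(y)=y$. The signature of $(f_1,\dots,f_{d+1})$ on $[0,1]$ is denoted by $\mathbf s_\bX=(s^J_\bX)_J$. Its truncation to multi-indices of length at most $\eta$ is denoted by $\sigma_\eta(\bX)$.

\begin{Theorem}[Recoverability; cf.\ {\cite[Theorem~1]{Ji26}}]\label{thm:rec}
\mbox{}
\begin{enumerate}
\item[(a)] For a fixed GFT, at most two unit-norm signals have any given signature.
\item[(b)] If $\bX$ consists of $n$ linearly independent signals, then at most two GFTs give it any given signature.
\end{enumerate}
\end{Theorem}

\begin{Theorem}[Linear approximation {\cite[Theorem~2]{Ji26}}]\label{thm:lin}
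Let $p$ be strongly consistent.
\begin{enumerate}
\item[(a)] Each $\sigma_\eta$ is continuous on $\R^{n\times d}$.
\item[(b)] Let $K\subset\R^{n\times d}$ be compact. Suppose that for any distinct $\bX,\bX'\in K$, there is a $j$ with $\widehat{\bx_j}-\widehat{\bx_j'}\notin\R\one$. Then, for each continuous $\gamma:K\to\R$ and each $\epsilon>0$, there are $\eta$ and a linear function $\ell$ with $|\gamma-\ell\circ\sigma_\eta|\leq\epsilon$ on $K$.
\end{enumerate}
\end{Theorem}

\section{Convergence of graph spectral series:\\ a walk-counting proof}\label{sec:conv}

\subsection{The intuitive picture: two counts at one threshold}

Place a threshold in the gap after the $i$-th negative eigenvalue of the graphon. The step function at this threshold can be squeezed between continuous functions, and these can be approximated by polynomials. Polynomials in the adjacency matrix count walks. The closed walks show that, eventually, exactly $i$ normalized graph frequencies lie below the threshold. The open walks give the limit of the energy below it. Hence the total energy of the first $i$ coefficients converges, and subtracting consecutive totals recovers each coefficient up to sign.

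\subsection{The sampling framework}

\paragraph{Graphs and signals} A \emph{graphon} is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Let $s_j$ $(j\geq1)$ and $\xi_{jl}$ $(j<l)$ be independent and uniform on $[0,1]$. For $j<l$, put $A_{jl}=A_{lj}=1$ if $\xi_{jl}\leq W(s_j,s_l)$, and $0$ otherwise. Put $A_{jj}=0$. The shift operator of the sampled graph $G_n$ is $\mathbf A_n=(A_{jl})_{j,l\leq n}$. A measurable $x\in L^2([0,1])$ gives the signal $\bx_n=(x(s_1),\dots,x(s_n))^\top$. We study
\begin{equation*}
f_n=p\big(\mathcal P_n;(z_{i,n})_{i\leq n}\big),\qquad z_{i,n}=|\widehat{\bx_n}(i)|/\sqrt n .
\end{equation*}

\paragraph{The graphon spectrum} The operator $(Th)(u)=\int_0^1W(u,v)h(v)\ud v$ on $L^2([0,1])$ is compact and self-adjoint, with norm at most $1$. It has a countable orthonormal eigenbasis $(\psi_\alpha)$, whose eigenvalues $\theta_\alpha\in[-1,1]$ can accumulate only at $0$. Put $z_\alpha=|\langle\psi_\alpha,x\rangle|$.

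\begin{Assumption}\label{ass}
$T$ has infinitely many negative eigenvalues, and all of them are simple.
\end{Assumption}

We reserve the labels $\alpha=1,2,\dots$ for these eigenvalues, in the order $\theta_1<\theta_2<\dots<0$.

\paragraph{The partitions} We assume that
\begin{equation}\label{eq:part}
\begin{gathered}
\lim_{n\to\infty}|I_{i,n}|=a_i>0\quad\text{for each }i,\\
\lim_{N\to\infty}\limsup_{n\to\infty}\sum_{i=N}^{n-1}|I_{i,n}|=0 .
\end{gathered}
\end{equation}
In the terminology of \cite{Ji26}, the partitions are index-wise convergent and non-vanishing, with diminishing tails. The first condition gives $e_{i,n}\to e_i:=\sum_{l<i}a_l$, with $e_i<e_{i+1}$. The inner sum in the second condition equals $1-e_{N,n}$, so $e_N\to1$. We may therefore define $f$ on $[0,1)$ by
\begin{equation}\label{eq:limit}
f=p([e_i,e_{i+1}];z_i,z_{i+1})\quad\text{on }[e_i,e_{i+1}].
\end{equation}

\subsection{The convergence theorem}

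\begin{Theorem}[{\cite[Theorem~4]{Ji26}}]\label{thm:main}
Let $x\in L^2([0,1])$. Suppose Assumption~\ref{ass} and \eqref{eq:part} hold, and $p$ is regular and consistent. Then, almost surely (a.s.), for every $t\in(0,1)$, the series $f_n$ converges uniformly on $[0,t]$ to the function $f$ in \eqref{eq:limit}, and $f\in BV([0,t])$.
\end{Theorem}

The theorem holds for every choice of the eigenbases of $\mathbf A_n$. We also recover the following consequence, noted in \cite{Ji26}.

\begin{Corollary}\label{cor}
Under the same hypotheses, a.s., for every $t\in(0,1)$, each signature coordinate of $(f_n,\mathrm{id})$ on $[0,t]$ converges to that of $(f,\mathrm{id})$.
\end{Corollary}

Table~\ref{tab} compares the two proofs of Theorem~\ref{thm:main}.

\begin{table}[!htb]
\renewcommand{\arraystretch}{1.3}
\caption{What each proof of Theorem~\ref{thm:main} uses.}\label{tab}
\centering
\begin{tabular}{|p{1.5cm}|p{3.6cm}|p{2.3cm}|}
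\hline
Stage & Proof in \cite{Ji26} & Appendix~\ref{app:conv}\\ \hline
Probability & Sorted step embeddings; Glivenko--Cantelli; strong law for $U$-statistics; Hoeffding's inequality over $4^n$ cuts & One fourth-moment bound\\ \hline
Spectrum & Cut norm to operator norm; eigenfunction convergence quoted from \cite{RCR21} & Weierstrass approximation\\ \hline
Interpolation & Pointwise limits, with cases at the knots; equicontinuity & Continuity of \eqref{eq:F}\\ \hline
Unbounded $x$ & Continuous approximation and the strong law & Truncation and the strong law\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}

The limit of the absolute spectral series is determined by two families of walk counts, and their convergence is an elementary law of large numbers. The argument is short because it follows only the quantities that appear in the theorem. In particular, it does not establish the convergence of eigenvectors, which the earlier route obtains along the way.

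\paragraph*{Future work} It would be useful to make the polynomial approximation quantitative, with rates in terms of the spectral gaps, and to adapt the argument to sparser sampling models.

\appendices

\section{Proofs of the signature theorems}\label{app:sig}

We first record two standard facts, with proofs.

\begin{Lemma}\label{lem}
\mbox{}
\begin{enumerate}
\item[(a)] If $\mathbf s_\bX=\mathbf s_{\bX'}$, then $\widehat{\bx_j'}-\widehat{\bx_j}\in\R\one$ for all $j$. The two signatures may be computed with different GFTs.
\item[(b)] Let $\bff_r\to\bff$ uniformly on $[0,t]$, with all coordinates in $BV([0,t])$ and of uniformly bounded variation. Then $S^J_{\bff_r}\to S^J_\bff$ uniformly, for each $J$.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
(a) Let $J$ consist of $j$ followed by $k+1$ copies of $d+1$. Repeated integration gives
\begin{equation*}
s^J_\bX=\frac1{k!}\int_0^1(1-u)^k\big(f_j(u)-f_j(0)\big)\ud u .
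\end{equation*}
Let $\tilde f_j$ be the series of $\bx_j'$. The continuous function $(\tilde f_j-\tilde f_j(0))-(f_j-f_j(0))$ is then orthogonal to all polynomials, so it vanishes by the Weierstrass theorem. Evaluating it at the knots proves the claim.

(b) We use induction on the length of $J$, the empty case being trivial. Put $H_r=S^J_{\bff_r}$ and $H=S^J_\bff$. Then
\begin{equation*}
S^{(J,j)}_{\bff_r}-S^{(J,j)}_{\bff}=\int_0^\cdot(H_r-H)\ud f_{r,j}+\int_0^\cdot H\ud(f_{r,j}-f_j).
\end{equation*}
Integrating the last term by parts bounds the right-hand side by
\begin{equation*}
\|H_r-H\|_\infty V(f_{r,j})+\big(2\|H\|_\infty+V(H)\big)\|f_{r,j}-f_j\|_\infty,
\end{equation*}
which tends to $0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rec}]
Let $\mathbf R=\mathbf I-\frac2n\one\one^\top$. If $\mathbf v'=\mathbf v+c\one$ has the same norm as $\mathbf v$, then $c(2\langle\mathbf v,\one\rangle+cn)=0$. Hence $\mathbf v'\in\{\mathbf v,\mathbf R\mathbf v\}$. With Lemma~\ref{lem}(a), this proves (a), as the GFT is orthogonal.

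For (b), suppose $\bU$ and $\bU'$ give the same signature. By Lemma~\ref{lem}(a), the relation $\bU'^\top\bx-\bU^\top\bx\in\R\one$ holds on a basis, and hence for all $\bx\in\R^n$. By the previous paragraph, $\R^n$ is the union of the kernels of $\bU'^\top-\bU^\top$ and $\bU'^\top-\mathbf R\bU^\top$. A vector space is not a union of two proper subspaces, so $\bU'^\top\in\{\bU^\top,\mathbf R\bU^\top\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lin}]
(a) Let $\bX_r\to\bX$. By \eqref{eq:U}, the spectral series converge uniformly. Their variations are at most $(n-1)\max|\partial_3\phi|$, where the maximum is over a compact set independent of $r$. Lemma~\ref{lem}(b) now applies.

(b) The product rule gives
\begin{equation*}
S^{(I,i)}S^{(J,j)}=\int_0^\cdot S^IS^{(J,j)}\ud f_i+\int_0^\cdot S^{(I,i)}S^J\ud f_j .
\end{equation*}
By induction on the total length, any product $S^IS^J$ is thus a finite linear combination of iterated integrals, with coefficients independent of the path. (This is the shuffle identity.) So the functions $\bX\mapsto s^J_\bX$ span an algebra on $K$, which contains $s^\emptyset_\bX=1$. Its elements are continuous by (a), and it separates points by Lemma~\ref{lem}(a). By the Stone--Weierstrass theorem, it is uniformly dense in $C(K)$.
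\end{IEEEproof}

\section{Proof of the convergence theorem}\label{app:conv}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\theta_{1,n}\leq\dots\leq\theta_{n,n}$ be the eigenvalues of $\mathbf M_n=\mathbf A_n/n$. They lie in $[-1,1]$. In Steps~1 and~2, we assume that $x$ is bounded, which covers all continuous signals.

\emph{Step~1: the walk counts converge.} We claim that a.s., for all $k\geq0$,
\begin{align}
\sum_lz_{l,n}^2\theta_{l,n}^k=\frac1n\bx_n^\top\mathbf M_n^k\bx_n&\longrightarrow\sum_\alpha z_\alpha^2\theta_\alpha^k,\label{eq:open}\\
\sum_l\theta_{l,n}^{k+4}=\operatorname{tr}\mathbf M_n^{k+4}&\longrightarrow\sum_\alpha\theta_\alpha^{k+4}.\label{eq:closed}
\end{align}
Each left-hand side is an average $Z_n=n^{-m}\sum_\bj Y_\bj$ over $\bj\in\{1,\dots,n\}^m$, where, respectively,
\begin{align*}
Y_\bj&=x(s_{j_1})A_{j_1j_2}\cdots A_{j_{m-1}j_m}x(s_{j_m}),&m&=k+1,\\
Y_\bj&=A_{j_1j_2}\cdots A_{j_{m-1}j_m}A_{j_mj_1},&m&=k+4 .
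\end{align*}
The $Y_\bj$ are uniformly bounded. Each depends only on those $s_j$ and $\xi_{jl}$ whose indices all occur in $\bj$.

If $\bj$ has distinct entries, then $\E Y_\bj$ is the claimed limit $L$. Indeed, conditioning on $(s_j)$ replaces each $A_{jl}$ by $W(s_j,s_l)$. In the first case, this gives $\langle x,T^kx\rangle=\sum_\alpha z_\alpha^2\theta_\alpha^k$. In the second, put $W_u=W(u,\cdot)$. Since $\langle W_u,\psi_\alpha\rangle=\theta_\alpha\psi_\alpha(u)$ for almost every $u$, we get
\begin{equation*}
\int_0^1\!\langle W_u,T^{m-2}W_u\rangle\ud u=\int_0^1\!\sum_\alpha\theta_\alpha^m\psi_\alpha(u)^2\ud u=\sum_\alpha\theta_\alpha^m .
\end{equation*}
The same identity with $m=2$, where all terms are nonnegative, shows that $\sum_\alpha\theta_\alpha^2\leq1$. This justifies the interchange for larger $m$.

Now expand
\begin{equation*}
\E(Z_n-L)^4=n^{-4m}\sum_{\bj_1,\dots,\bj_4}\E\prod_{q=1}^4(Y_{\bj_q}-L).
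\end{equation*}
Suppose the $4m$ indices of a term take at least $4m-1$ distinct values. Then at most two of the four tuples are involved in a repetition. So some tuple has distinct entries, none of which occurs in another tuple. Its factor has mean zero and is independent of the other three, and the term vanishes. There remain $O(n^{4m-2})$ bounded terms, so $\E(Z_n-L)^4=O(n^{-2})$. Hence $\sum_n(Z_n-L)^4$ has finite mean, and $Z_n\to L$ a.s. Since there are countably many $k$, the claim follows.

\emph{Step~2: the coefficients converge.} Fix a realization satisfying \eqref{eq:open} and \eqref{eq:closed}. These say that all moments of the positive measures $\sum_lz_{l,n}^2\delta_{\theta_{l,n}}$ and $\sum_l\theta_{l,n}^4\delta_{\theta_{l,n}}$ on $[-1,1]$ converge, including their total masses. Let $h$ be continuous on $[-1,1]$ and zero near $0$. Approximating $h(\theta)$ and $h(\theta)/\theta^4$ uniformly by polynomials gives
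\begin{equation}\label{eq:h}
\begin{aligned}
\sum_lz_{l,n}^2h(\theta_{l,n})&\longrightarrow\sum_\alpha z_\alpha^2h(\theta_\alpha),\\
\sum_lh(\theta_{l,n})&\longrightarrow\sum_\alpha h(\theta_\alpha).
\end{aligned}
\end{equation}
Fix $i$, and choose $c\in(\theta_i,\theta_{i+1})$. Let $h_-$ fall linearly from $1$ to $0$ on $[\theta_i,c]$, let $h_+$ do so on $[c,\theta_{i+1}]$, and extend both by constants. They vanish near $0$, because $\theta_{i+1}<0$. The indicator of $[-1,c]$ lies between $h_-$ and $h_+$, and all three functions agree at every eigenvalue of $T$. Applying \eqref{eq:h} to $h_\pm$ therefore gives
\begin{equation*}
\sum_{l:\,\theta_{l,n}\leq c}z_{l,n}^2\to z_1^2+\dots+z_i^2,\qquad\#\{l:\theta_{l,n}\leq c\}\to i .
\end{equation*}
The count is an integer, so it equals $i$ for large $n$. As the eigenvalues are sorted, the set being counted is then $\{1,\dots,i\}$. Thus $z_{1,n}^2+\dots+z_{i,n}^2\to z_1^2+\dots+z_i^2$ for every $i$. Subtracting consecutive sums, we obtain
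\begin{equation}\label{eq:coef}
z_{i,n}\to z_i\quad\text{for every }i .
\end{equation}

\emph{Step~3: unbounded signals.} For $x\in L^2([0,1])$ and an integer $r\geq1$, let $x^{(r)}$ equal $x$ where $|x|\leq r$, and $0$ elsewhere. By the Cauchy--Schwarz inequality, replacing $x$ by $x^{(r)}$ changes $z_i$ by at most $\|x-x^{(r)}\|_{L^2}$. It changes $z_{i,n}$ by at most
\begin{equation*}
\Big(\frac1n\sum_{j=1}^n(x-x^{(r)})(s_j)^2\Big)^{1/2},
\end{equation*}
which tends to $\|x-x^{(r)}\|_{L^2}$ a.s.\ by the strong law. Applying Step~2 to each $x^{(r)}$, we get, a.s.\ for all $i$ and $r$,
\begin{equation*}
\limsup_{n\to\infty}|z_{i,n}-z_i|\leq2\|x-x^{(r)}\|_{L^2}.
\end{equation*}
Letting $r\to\infty$ proves \eqref{eq:coef} a.s.\ for $x$.

\emph{Step~4: the series converge.} Fix a realization satisfying \eqref{eq:coef}. Given $t<1$, choose $N$ with $e_N>t$. For large $n$, we also have $e_{N,n}>t$. So, on $[0,t]$,
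\begin{align*}
f_n&=F\big((z_{i,n})_{i\leq N},(e_{i,n})_{i\leq N},\cdot\big),\\
f&=F\big((z_i)_{i\leq N},(e_i)_{i\leq N},\cdot\big).
\end{align*}
The values and the knots converge, and \eqref{eq:U} gives uniform convergence. Finally, by regularity, $f$ consists of finitely many Lipschitz pieces on $[0,t]$. Hence $f\in BV([0,t])$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
In Step~4, \eqref{eq:coef} shows that $B=\sup\{z_{i,n}:i\leq N\leq n\}$ is finite. By regularity, the variation of $f_n$ on $[0,t]$ is at most $(N-1)g(B)$ for large $n$. The result follows from Lemma~\ref{lem}(b).
\end{IEEEproof}

\end{document}
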